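# Worst-Case Sensor Bounds for Static Temperature Feedback in Combined Power and Heating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Lestas obtain stability and optimal power sharing in combined power and heating networks by broadcasting the volume-weighted average of all $n$ temperatures of the heating system. In their model, which has constant flows and no heat losses, we ask how many measurements can be dropped if the broadcast signal remains a static weighted sum.

We first consider a uniform loop with a frequency-dependent heat pump, first-order sources whose total droop gain is at most the flow, and nonnegative weights. Order $n^{2/5}$ sensors suffice for every placement of the sources. When $n$ is a power of two, this order is necessary for some placement.

We then consider general passive sources. Let $\kappa$ bound the volumes, the flows, their reciprocals, and the gain from measurement error to heat injection under average-temperature control. Suppose that $r\ge2$ sources are allowed, that $\kappa$ is at least a certain fixed power of $n$, and that the weights have $\ell^1$ norm at most $n$. For large $n$ we construct a loop that needs order $\min\{n,\sqrt{rn}\log\kappa\}$ sensors. The same order suffices for local exponential stability and exactly optimal sharing on every topology, in both heat pump modes.

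## Nomenclature

### A. Frequently Used Parameters

| Symbol | Meaning |
|---|---|
| $n$ | Number of cells (heat edges and heat nodes) |
| $r$ | Number of conventional heat sources |
| $V,\ \mathcal V$ | Diagonal matrix of cell volumes, total volume |
| $A$ | Flow matrix of the heating system |
| $\tilde Q_j,\ \tau_j$ | Droop gain and time constant of source $j$ |
| $c$ | Vector of sensor weights |
| $\kappa$ | Bound on the network data and the noise gain |

### B. Frequently Used Variables

| Symbol | Meaning |
|---|---|
| $T,\ \bar T$ | Cell temperatures, their volume-weighted average |
| $y$ | Broadcast signal |
| $u$ | Heat injections of the sources and the heat pump |
| $\omega_j$ | Frequency deviation at bus $j$ |

## I. Introduction

### A. Background and motivation

A heat pump that supports the grid frequency passes the imbalance on to its heating system, where other sources must make it up. Qin and Lestas [1] coordinate these sources through one signal, the average temperature $\bar T$. They prove stability for general topologies and input strictly passive sources, and optimal power sharing at steady state.

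Computing $\bar T$ requires the temperature of every pipe, tank and heat exchanger. It is natural to try a weighted sum of a few measurements instead. This leaves the steady-state allocation unchanged. However, $\bar T$ does not register temperature waves that circulate in the network, whereas a sparse sum does, and the sources may then amplify them. This paper determines the resulting sensor requirement in two regimes.

### B. Literature survey

The thermal model and its passivity are due to Machado, Cucuzzella and Scherpen [2]. Local temperature feedback for electro-thermal networks is studied in [3]. Following [1], Yi and Lestas [4] treat secondary control with a positively weighted sum of all temperatures and a full-state regulator. The guarantees in [1] and [4] thus use $n$ measurements. We know of no published estimate of how many are needed.

Instability caused by modes that leak into a measurement is known as spillover [5]. Converse passivity theorems [6] show that stability against all passive systems forces passivity. Our sources are decentralized and have bounded gain, so we need a quantitative converse. Its proof borrows the fractional-power device from Kolmogorov's theorem on conjugate functions [7]. Our counting steps adapt Welch's trace argument [8] and the annihilating polynomial of Gaussian quadrature.

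The upper bounds also draw on earlier ideas. Unequal spacing is a classical way to suppress grating lobes in antenna arrays [9], and Carathéodory's theorem is the standard route to sparse positive quadrature [10]. Cayley transforms underlie many bounds on Gramian eigenvalues, as surveyed in [11]. For flow matrices we refine a trace estimate of Cohen et al. [12] by grounding random vertices, in the spirit of the sampling in [13].

### C. Contributions

All results concern static signals $y=c^TT$ with $\mathbf 1^Tc=1$ in the model of [1].

First, we consider uniform loops with first-order sources, total droop gain at most the flow, nonnegative weights and a frequency-dependent heat pump. For large $n$ equal to a power of two, the worst source placement needs $\Theta(n^{2/5})$ sensors. An explicit graded layout attains this order. Equally spaced, equally weighted sensors need at least order $\sqrt n$.

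Second, we prove a lower bound of order $\min\{n,\sqrt{rn}\log\kappa\}$ for passive sources. It holds for large $n$, $r\geq 2$, $\kappa\ge n^{C_0}$ with an absolute constant $C_0$, and signed weights with $\|c\|_1\le n$. A construction for all topologies matches it, including the logarithm.

Sections II and III give the setting. Section IV treats stability with first-order sources, Section V treats power sharing, and Section VI treats passive sources. Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

The heating system is a strongly connected directed graph with positive constant edge flows, conserved at each node. Each edge and each node is a well-mixed volume, which we call a *cell*. There are $r$ edges with conventional sources and one edge with a heat pump.

A *weight vector* is a vector $c\in\mathbb R^n$ with $\mathbf 1^Tc=1$. Its *sensors* are the cells with $c_i\neq0$. The weights may depend on the heating network, including its flows and source positions. They may not depend on the loads, the source dynamics or the power network.

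A *loop* is a heating system consisting of one directed cycle with unit flow. Its cells are alternately edges and nodes. It is *uniform* if all volumes equal one. In that case we label the cells $0,\dots,n-1$ along the flow, modulo $n$, with even labels for edges.

## III. Model Formulation

We recall the model of [1], with $y$ in place of $\bar T$.

### A. Electric power system

The buses obey
$$
\begin{aligned}
M_j\dot\omega_j&=-p^L_j-p^P_j+p^G_j-D_j\omega_j+\sum_{i:i\to j}p_{ij}-\sum_{k:j\to k}p_{jk},\\
\dot\eta_{ij}&=\omega_i-\omega_j,\qquad p_{ij}=B_{ij}\sin\eta_{ij}.
\end{aligned}\tag{1}
$$
Here $p^L$, $p^P$ and $p^G$ are the load, heat pump and generator powers. Generators respond to $-\omega_j$ through first-order or input strictly passive dynamics. In linearizations we use bus angles relative to a reference bus.

### B. Heating system

The temperatures satisfy
$$V\dot T=-AT+Eu-h^L. \tag{2}$$
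The columns of $E$ are the unit vectors of the source and heat pump edges, and $h^L$ is a constant load. For $i\ne l$, the entry $-A_{il}$ is the flow from cell $l$ into cell $i$. Moreover $A\mathbf 1=A^T\mathbf 1=0$. On a loop, $(AT)_i=T_i-T_{i-1}$.

The average $\bar T=\mathbf 1^TVT/\mathcal V$ therefore satisfies
$$\mathcal V\dot{\bar T}=\mathbf 1^Tu-\mathbf 1^Th^L.\tag{3}$$

### C. Generation control

All conventional sources receive $y=c^TT$. The choice $c=V\mathbf 1/\mathcal V$ gives the scheme of [1]. A first-order source obeys
$$\tau_j\dot u_j=-u_j-\tilde Q_jy,\qquad \tau_j,\tilde Q_j>0.\tag{4}$$
More generally, a source may be a continuously differentiable system that is input strictly passive from $-y$ to $u_j$, as in [1, Sec. VI]. For linear sources we write $u_j=-K_j(s)y$.

### D. Heat pump

The heat pump at bus $j$ injects the heat $C_op^P_j$, where $C_o>0$. It operates in one of two modes.

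- **Mode 1 (frequency-dependent load).** Here $p_j^P=a_P\omega_j$ with $a_P>0$.
- **Mode 2 (converter-linked load).** Here $\omega_j=m_Py$ with $m_P>0$, and $p_j^P$ is the net line flow into the bus.

## IV. Stability under First-Order Dynamics

In Mode 1 the heating system does not act back on the power network. Equations (2) and (4) form a linear system with the heat pump as an external input. We call this the *heating loop*.

**Theorem 1 (First-order sources).** Consider a uniform loop with $n$ cells in Mode 1. Call a nonnegative weight vector *admissible* if the heating loop is Hurwitz for all sources (4) with $\sum_j\tilde Q_j\le1$. There are absolute constants $\alpha_1,C_1>0$ such that the following hold for all sufficiently large $n$.

1. If $n$ is a power of two and the sources are at the cells $0,2,4,8,\dots,n/2$, then every admissible vector has at least $\alpha_1n^{2/5}$ sensors.
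2. For every even $n$, some vector with at most $4\lceil C_1n^{2/5}\rceil$ sensors is admissible for all numbers and positions of the sources.

The proof is in Appendices B and C.

**Remark 2 (The layout).** The vector in part 2 is explicit. Put $k=\lceil C_1n^{2/5}\rceil$ and interpolate the cell temperatures linearly on $[0,n]$. Let $y$ be the mean of this interpolant as computed by Simpson's rule on the panels with endpoints
$$t_b=\frac{n\,b(b+k)}{2k^2},\qquad b=0,\dots,k.\tag{5}$$
The grading matters. For the sources in part 1, an equally spaced, equally weighted layout needs at least order $\sqrt n$ sensors (Appendix B).

## V. Power Sharing with Sparse Measurements

**Proposition 3 (Equilibria).** In either mode and for any weight vector $c$, the map
$$T^*\mapsto T^*+(\bar T^*-c^TT^*)\mathbf 1,$$
with all other states unchanged, is a bijection from the equilibria for $y=\bar T$ to those for $y=c^TT$.

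The proof is in Appendix D. All equilibrium powers and frequencies are preserved, so the optimality results of [1] carry over exactly. In particular, sharing is optimal within each sector in Mode 1 and jointly in Mode 2. If $c\ge0$, the temperature shift is at most $\max_iT_i^*-\min_iT_i^*$ in magnitude.

## VI. General Passive Dynamics

Fix a heating network. A *configuration* consists of a power network, a mode, generation dynamics, constant loads and an equilibrium for $y=\bar T$.

Its *reduced loop* is obtained by replacing (2) with (3), setting $y=\bar T+e$, and linearizing. Let $H(s)$ be the transfer function from the error $e$ to $u$. The *noise gain* is $\|H\|_\infty$ if the reduced loop is Hurwitz, and is infinite otherwise. For example, first-order sources in Mode 1 with an exponentially stable power network have noise gain at most $\sqrt2\sum_j\tilde Q_j$ (Appendix C).

A weight vector is *$\kappa$-stabilizing* if, for every configuration with noise gain at most $\kappa$, the full network with $y=c^TT$ has a Hurwitz linearization at the equilibrium of Proposition 3. The weights of $\bar T$ have this property for every $\kappa$.

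**Assumption 4.** All volumes and edge flows lie in $[1/\kappa,\kappa]$.

### A. Sensors that are necessary

**Theorem 5 (Lower bound).** There are absolute constants $\alpha_0,C_0,n_0>0$ with the following property. Let $n\ge n_0$, $r\ge2$ and $\kappa\ge n^{C_0}$. Then there is a loop satisfying Assumption 4, with at most $n$ cells and at most $r$ conventional sources, on which every $\kappa$-stabilizing vector with $\|c\|_1\le n$ has at least
$$\alpha_0\min\{n,\sqrt{rn}\,\log\kappa\}$$
sensors. This remains true if stability is required only in Mode 1, for linear input strictly passive sources of order at most one.

The proof is in Appendix E. It shows that stability forces $y$ to respond almost identically to all sources. On a loop with graded volumes, the weights must then reproduce many local Fourier coefficients of the volume distribution.

### B. Sensors that are sufficient

**Theorem 6 (Upper bound).** Every heating network with $n$ cells and $r$ conventional sources that satisfies Assumption 4 has a nonnegative $\kappa$-stabilizing vector with at most
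$$\min\left\{n,\left\lceil33\sqrt{(r+1)n}\,\log(2n\kappa)\right\rceil\right\}$$
sensors.

The proof is in Appendix F. The two theorems give the following.

**Corollary 7 (Worst case).** Let $n,r,\kappa$ be as in Theorem 5. Consider networks satisfying Assumption 4 with at most $n$ cells and $r$ conventional sources. In the worst case, the least number of sensors of a $\kappa$-stabilizing vector with $\|c\|_1\le n$ is
$$\Theta\big(\min\{n,\sqrt{rn}\,\log\kappa\}\big).$$

**Remark 8 (Interpretation).** In this range, signed weights improve the worst case by at most a constant factor. If also $\log\kappa\ge\sqrt{n/r}$, the $n$ measurements of [1] are optimal up to a constant. The results describe scaling: the constants are not optimized, and Theorem 6 saves sensors only in very large networks.

## VII. Conclusion

Sparse static feedback preserves optimal power sharing, but stability limits how sparse it can be. The sensor requirement is $\Theta(n^{2/5})$ in the setting of Theorem 1 and $\Theta(\min\{n,\sqrt{rn}\log\kappa\})$ in that of Corollary 7.

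The lower bounds do not cover dynamic observers, signals that differ between sources, or unrestricted signed weights. The worst case over all topologies for small $\kappa$ also remains open.

## VIII. Appendix

### A. Mathematical definitions

Logarithms are natural, $\mathrm i=\sqrt{-1}$, and $\Omega$ is an angular frequency. Constants $C$ and those in $O(\cdot)$ are absolute. Singular values $\sigma_i$ are in decreasing order. Symbols introduced in a later subsection are local to it.

Let $\Pi$ be the orthogonal projection onto $\mathcal H=(V^{1/2}\mathbf 1)^\perp$, and put
$$L=V^{-1/2}AV^{-1/2},\qquad B=\Pi V^{-1/2}E,\qquad \zeta=\Pi V^{-1/2}c.$$
The space $\mathcal H$ is invariant under $L$ and $L^T$. The symmetric part of $L$ is positive definite on $\mathcal H$, because
$$T^TAT=\tfrac12\sum_{i\ne l}|A_{il}|(T_i-T_l)^2.\tag{6}$$
In deviation variables, $x=\Pi V^{1/2}T$ satisfies $\dot x=-Lx+Bu$ and $y-\bar T=\zeta^Tx$. The transfer function from $u_j$ to $y$ is thus
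$$g_j(s)=c^T(sV+A)^{-1}E_j=\frac1{\mathcal Vs}+\varepsilon_j(s),\qquad \varepsilon(s)=\zeta^T(sI+L)^{-1}B,\tag{7}$$
where $\varepsilon$ is stable and strictly proper. We use two standard facts.

- **(F1)** In Mode 1, if $1+\sum_jK_j(\mathrm i\Omega)g_j(\mathrm i\Omega)=0$ for some $\Omega>0$, then $\mathrm i\Omega$ is a closed-loop eigenvalue. Indeed, $y=e^{\mathrm i\Omega t}$ is then reproduced around the loop.
- **(F2)** If the reduced loop is Hurwitz and $\|\varepsilon H\|_\infty<1$, then the full linearization is Hurwitz. This is the small-gain theorem. It also applies to the heating loop alone.

On a uniform loop put $z=1/(1+s)$. An injection at cell $p$ then reaches cell $p+d-1$ with transfer function
$$\frac{z^d}{1-z^n},\qquad d=1,\dots,n.\tag{8}$$

### B. Proof of Theorem 1, part 1

Let $\hat c(\nu)=\sum_lc_le^{-2\pi\mathrm i\nu l/n}$. We claim that admissibility implies
$$|\hat c(\nu)|\le C\nu^2/n,\qquad 1\le\nu<n/2.\tag{9}$$
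Put $a=2\pi^2\nu^2/n$. Since $|\hat c|\le1$, we may assume that $a$ is below a small absolute constant.

For $|x|\le2$, let $\varphi=(2\pi\nu+ax)/n$ and $\Omega=\tan\varphi>0$. Then $z=e^{-\mathrm i\varphi}\cos\varphi$ and $-n\log\cos\varphi=a+O(a^2)$. Hence
$$1-z^n=a(1+\mathrm ix)+O(a^2),\qquad z^d=e^{-2\pi\mathrm i\nu d/n}+O(a)\quad(1\le d\le n).$$
By (8) and $\|c\|_1=1$,
$$g_p(\mathrm i\Omega)=\frac{e^{2\pi\mathrm i\nu(p-1)/n}\,\hat c(\nu)}{a(1+\mathrm ix)}+O(1).$$

Let $2^t$ be the largest power of two dividing $\nu$. There are sources at $p=0$ and $p=n/2^{t+1}$, and their leading terms have opposite signs. Varying $x$ rotates these terms by any angle up to $\arctan2>\pi/3$ in either direction. We can therefore choose $p$ and $x$ so that the leading term has argument within $\pi/6$ of $-3\pi/4$.

If $|\hat c(\nu)|/a$ exceeds a large absolute constant, it follows that $\operatorname{Re}g_p<-2$ and $\operatorname{Im}g_p<0$. Give the other sources positive gains with sum below $1/2$, so small that
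$$g=\frac{g_p}{1+\sum_{j\ne p}K_jg_j}$$
satisfies the same two inequalities at $\mathrm i\Omega$. Choose
$$\tilde Q_p=-1/\operatorname{Re}g<1/2,\qquad \tau_p=-\tilde Q_p\operatorname{Im}g/\Omega>0.$$
Then $1+K_pg=0$, and (F1) contradicts admissibility. This proves (9).

Suppose that $c$ has $k\le n/4$ sensors, since otherwise there is nothing to prove. The Hermitian matrix $[\hat c(\mu-\nu)]_{\mu,\nu=1}^{2k}$ has rank at most $k$ and trace $2k$. Its squared Frobenius norm is therefore at least $4k$. By (9),
$$4k\le2k+4k^2(4Ck^2/n)^2.$$
Thus $k^5\ge n^2/(32C^2)$, as required.

Finally, $k<n/2$ equally spaced, equally weighted sensors have $|\hat c(k)|=1$. In that case (9) gives $k^2\ge n/C$. ∎

### C. Proof of Theorem 1, part 2

*Step 1: a sufficient condition.* Put $K=\sum_jK_j$ and $Q=\sum_j\tilde Q_j$. For $\operatorname{Re}s\ge0$ we have $\operatorname{Re}(\mathcal Vs+K(s))>0$, so the reduced heating loop is Hurwitz.

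Each $K_j(\mathrm i\Omega)$ lies in the disc with diameter $[0,\tilde Q_j]$, so $\operatorname{Re}(1/K)\ge1/Q$. These values also lie in one quadrant, so $\sum_j|K_j|\le\sqrt2|K|$. Since $H_j=-K_j/(1+K/(\mathcal Vs))$,
$$\sum_j|H_j(\mathrm i\Omega)|\le\frac{\sqrt2}{|1/K+1/(\mathrm i\mathcal V\Omega)|}\le\sqrt2\,Q.$$
By (F2), it suffices to prove $|\varepsilon_p(\mathrm i\Omega)|\le1/2$ for every cell $p\in\{1,\dots,n\}$ and every $\Omega>0$.

*Step 2: reduction to quadrature errors.* Use the weights of Remark 2. They are nonnegative and sum to one. There are $2k$ Simpson nodes modulo $n$, and each uses at most two cells. With $h=n/k$, the panel lengths $h_b=t_{b+1}-t_b$ increase with $b$ and lie in $[h/2,3h/2]$.

For $0\le p\le n$, interpolate linearly the sequence that equals $z^{t-p}$ for $t\ge p$ and zero for $t<p$. Let $\mathcal E_p$ be its Simpson mean minus its exact mean on $[0,n]$. By (8), the response at cell $t\in\{0,\dots,n\}$ to an injection at $p\ge1$ is
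$$\frac{z^{n+1-p}}{1-z^n}z^t+z\,\mathbf 1_{t\ge p}\,z^{t-p}.$$
Since $|z|^{-n}\ge1+n\Omega^2/2$, we obtain
$$|\varepsilon_p(\mathrm i\Omega)|\le\frac{3|\mathcal E_0|}{\min\{1,n\Omega^2\}}+|\mathcal E_p|.\tag{10}$$
Below, $o(1)$ refers to $n\to\infty$ with $C_1$ fixed, uniformly in $p$ and $\Omega$.

*Step 3: cancellation.* Let $\Omega\le1$, $\lambda=\log(1+\mathrm i\Omega)$ and $v=\Omega h$. Both $|\lambda|$ and $\operatorname{Im}\lambda$ are comparable to $\Omega$. On $t\ge p$, the interpolant differs from $e^{-\lambda(t-p)}$ by $O(\Omega^2)$.

We use van der Corput's test [14, Thm. 5.9]. If $f$ is a real quadratic with $|f''|=\mu>0$, then a sum of $e^{\mathrm if(b)}$ over at most $k$ consecutive integers is $O(k\mu^{1/2}+\mu^{-1/2})$. By (5), on any such range,
$$\sum_be^{-\mathrm it_b\operatorname{Im}\lambda}=O\big(\sqrt k\,(v^{1/2}+v^{-1/2})\big).\tag{11}$$
The same holds for the panel midpoints.

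The factors $h_b/n=O(1/k)$ and $|z|^{t_b-p}$ are monotone in $b$. The exact mean of the truncated exponential is $O(1/(vk))$, and $[p-1,p]$ has Simpson weight $O(1/k)$. Summation by parts therefore gives
$$|\mathcal E_p|=O\big(k^{-1/2}(v^{1/2}+v^{-1/2})+(vk)^{-1}+k^{-1}+\Omega^2\big).\tag{12}$$

*Step 4: $\mathcal E_p=o(1)$.* There are three cases.

- If $v\le k^{-1/3}$, the interpolant varies by $O(v)$ on all but two panels. Hence $\mathcal E_p=O(v+1/k)$.
- If $v\ge k^{-1/3}$ and $\Omega\le n^{-1/4}$, use (12) and $\sqrt{v/k}\le n^{3/8}/k=o(1)$.
- If $\Omega\ge n^{-1/4}$, then $|z|^h=o(1)$. The interpolant is $o(1)$ outside $[p-1,p+h+1]$. This interval has relative length and Simpson weight $O(1/k)$.

*Step 5: low frequencies.* For $\Omega\le1$ we claim that
$$|\mathcal E_0|=O(v^2k^{-1/2}+\Omega^2)=n\Omega^2\,O(nk^{-5/2}+n^{-1}).\tag{13}$$
For $v\ge1$ this follows from (12). For $v\le1$, the contribution of panel $b$ to the error for $e^{-\lambda t}$ is
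$$e^{-\lambda t_b}\frac{\Phi(\lambda h_b)}{n\lambda},\qquad \Phi(x)=\frac x6(1+4e^{-x/2}+e^{-x})-(1-e^{-x}).$$
The entire function $\Phi$ vanishes to order five at zero. As $h_b$ is monotone, the sequence $\Phi(\lambda h_b)/(n\lambda)$ has supremum and total variation $O(v^4/k)$. Summation by parts and (11) bound the total error by $O(v^{7/2}k^{-1/2})$. Adding the interpolation error proves (13).

By (10), Step 4 and (13), we have $|\varepsilon_p|\le O(C_1^{-5/2})+o(1)$. Choose $C_1$ large and then $n$ large. ∎

### D. Proof of Proposition 3

Adding a multiple of $\mathbf 1$ leaves $AT$ unchanged. After the shift, $c^TT=\bar T^*$, so every controller receives its previous input. The inverse map is $T\mapsto T+(c^TT-\bar T)\mathbf 1$. ∎

### E. Proof of Theorem 5

Work in Mode 1 with any exponentially stable power network, for example a single damped bus. Consider sources $j=0,\dots,\rho$ of the form
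$$K_j(s)=R+b_j\frac{1-\tau_js}{1+\tau_js},\qquad -R<b_j<R,\quad\tau_j\ge0.\tag{14}$$
They are input strictly passive, since $\operatorname{Re}K_j\ge R-|b_j|$ on the closed right half-plane. The reduced loop is therefore Hurwitz.

They also satisfy $|K_j|^2\le2R\operatorname{Re}K_j$. On the imaginary axis, $\bar T$ and $\mathbf 1^Tu$ are in quadrature by (3). For the response to $e$ this gives
$$\frac{\|u\|^2}{2R}\le-\operatorname{Re}\big(\overline{\mathbf 1^Tu}\,(\bar T+e)\big)\le\sqrt n\,\|u\|\,|e|.$$
Thus the noise gain is at most $2R\sqrt n$.

**Lemma 9 (Quantitative converse).** Suppose that the closed loop is Hurwitz for all sources (14). Put $\tilde g_j=g_j+1/R$ and $w=1/s$. Then, for $\operatorname{Re}w>0$,
$$\operatorname{Re}\tilde g_j\ge\frac{\operatorname{Re}w}{\mathcal V}+\frac1{2R},\qquad \left|\log\frac{\tilde g_j}{\tilde g_0}\right|\le C\sqrt{\frac{\mathcal V}{R\operatorname{Re}w}}.$$

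*Proof.* At $s=\mathrm i\Omega\neq0$, the values $K_j(s)$ range independently over the open disc with centre and radius $R$. By (F1),
$$\sum_j|g_j|\le\Big|R^{-1}+\sum_jg_j\Big|.$$
By the triangle inequality, this also holds for every subset of the sources.

For one source it gives $\operatorname{Re}\varepsilon_j=\operatorname{Re}g_j\ge-1/(2R)$. The minimum principle for $\operatorname{Re}\varepsilon_j$ proves the first claim.

For the pair $a=\tilde g_0$, $b=\tilde g_j$, it gives $|a|+|b|-|a+b|\le3/R$. Let $\chi=\log(b/a)$ be the principal logarithm, so that $|\operatorname{Im}\chi|<\pi$. Then
$$4|a||b|\sin^2(\tfrac12\operatorname{Im}\chi)=(|a|+|b|)^2-|a+b|^2\le6(|a|+|b|)/R.$$
Since $\operatorname{Re}a>0$, we have $|a|^{-1/2}\le\sqrt2\operatorname{Re}a^{-1/2}$, and likewise for $b$. Consequently
$$|\operatorname{Im}\chi|\le6R^{-1/2}\operatorname{Re}(a^{-1/2}+b^{-1/2})\tag{15}$$
on the imaginary axis.

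By (7) and the first claim, $\chi$, $a^{-1/2}$ and $b^{-1/2}$ are analytic in the right half-plane. They are continuous on its closure, including infinity, and vanish at $s=0$. The maximum principle extends (15) to the half-plane. Hence
$$|\operatorname{Im}\chi|\le12\sqrt{\mathcal V/(R\operatorname{Re}w)}.$$
The gradient estimate for harmonic functions, on the disc about $w$ of radius $\frac12\operatorname{Re}w$, now gives
$$|d\chi/dw|\le C\sqrt{\mathcal V/R}\,(\operatorname{Re}w)^{-3/2}.$$
Integrate horizontally from $w$ to $+\infty$, where $\chi\to0$. ∎

*Step 1: the network.* Let $\delta>0$ be a small absolute constant, fixed at the end, and set $C_0=1/\delta$. Define
$$\ell=\min\{\log\kappa,\sqrt{n/32}\},\qquad \rho=\min\{r-1,\lfloor n/(32\ell^2)\rfloor\},$$
$$J=\lfloor\delta\ell\rfloor,\qquad m=\left\lfloor\frac{n-2}{2J\rho}\right\rfloor.$$
For $n\ge n_0(\delta)$ we have $\rho\ge1$ and
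$$n\le e^{\delta\ell},\qquad J\ge\delta\ell/2,\qquad m\ge\frac n{4J\rho}\ge\frac{8\ell}\delta.\tag{16}$$

The loop consists of consecutive segments $0,\dots,\rho$. Segment $j$ begins with the edge of source $j$.

- Segment $0$ has two cells, with volumes $1$ and $e^{-\ell}$.
- Every other segment has $J$ consecutive blocks of $2m$ cells. The cells in these blocks have volumes $1,2,4,\dots,2^{J-1}$, respectively.

The heat pump occupies any remaining edge. There are at most $n$ cells, Assumption 4 holds, and $\mathcal V\le e^{2\delta\ell}$.

Let $c$ be $\kappa$-stabilizing with $\|c\|_1\le n$. With $R=e^\ell/(2n)$, the sources (14) have noise gain at most $\kappa$, so Lemma 9 applies.

Write $X\lesssim Y$ if $X\le e^{C\delta\ell}Y$, where $C$ is absolute and independent of $\delta$. This notation absorbs absolute constants and fixed powers of $n$ and $\mathcal V$.

*Step 2: the weights imitate the volumes.* Let $\operatorname{Re}w\ge1$, so that $|s|\le1$. The matrices $e^{-tV^{-1}A}$ are stochastic, and the edge of source $0$ has unit volume. Hence $|g_0|\le n/\operatorname{Re}s\le n|w|^2$. For small $\delta$, Lemma 9 gives
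$$|g_j-g_0|\lesssim e^{-\ell/2}|w|^2.$$

Number the cells of segment $j$ as $1,\dots,M$, and set
$$\phi_i(s)=\prod_{l\le i}(1+sV_l)^{-1}.$$
Extend $\phi$ by zero to the rest of the loop. Then $(sV+A)\phi=E_j-\phi_ME_{j+1}$, with source indices modulo $\rho+1$. It follows that
$$\sum_ic_i\phi_i=g_j-\phi_Mg_{j+1},\qquad s\sum_iV_i\phi_i=1-\phi_M.$$
As $|\phi_i|\le1$,
$$\Big|\sum_i(c_i-sg_0V_i)\phi_i\Big|\lesssim e^{-\ell/2}|w|^2.\tag{17}$$

Let $\beta$ be the sum of the two weights in segment $0$. In that segment $|\phi_1|\ge1/2$ and $\phi_2/\phi_1=1+O(e^{-\ell})$. Thus (17) yields $|\beta-sg_0|\lesssim e^{-\ell/2}|w|^2$. At $s=1$, the first claim of Lemma 9 then gives $\beta\ge1/(2\mathcal V)$ for small $\delta$.

Now fix a segment $j\ge1$, and put $d_i=c_i-\beta V_i$ and $F=\sum_id_i\phi_i$. We have shown that
$$\|d\|_1\lesssim1,\qquad |F|\lesssim e^{-\ell/2}|w|^2\quad(\operatorname{Re}w\ge1).\tag{18}$$

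*Step 3: continuation into the left half-plane.* Fix a block of this segment, with cell volume $\theta$. From now on write $s$ for $\theta s$ and $w$ for $w/\theta$. Since $1\le\theta\lesssim1$, (18) remains valid.

The factors of $\phi_i$ are now $(1+\nu s)^{-1}$. Here $\nu=1$ in the block, $\nu\le1/2$ before it, and $\nu\ge2$ after it. The values $\nu\le1$ sum to at most $4m$.

For $\operatorname{Re}w\ge-1$ and $|w|\ge2$,
$$|1+\nu s|^2=1+\frac{2\nu\operatorname{Re}w+\nu^2}{|w|^2}.$$
This is at least $1$ if $\nu\ge2$, and at least $e^{-4\nu/|w|^2}$ if $\nu\le1$. In this region $F$ is therefore analytic, with $|F|\lesssim e^{8m/|w|^2}$.

Put $\xi_0=\sqrt{\delta\ell/m}\le\delta$, and let $0<|\xi|\le\xi_0$. The point $s=e^{\mathrm i\xi}-1$ corresponds to
$$w_\xi=-\tfrac12-\tfrac{\mathrm i}2\cot(\xi/2).$$
Consider the discs centred at $w_\xi+5/2$ with radii $1$, $5/2$ and $3$. On the largest, $1/(2|\xi|)\le|w|\le2/|\xi|$, so $|F|\lesssim e^{32\delta\ell}\lesssim1$. On the smallest, (18) gives $|F|\lesssim e^{-\ell/2}\xi^{-2}$.

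Hadamard's three-circles theorem applies with exponent $\log(6/5)/\log3\in(1/7,1/6)$. It gives
$$|F(e^{\mathrm i\xi}-1)|\lesssim e^{-\ell/14}|\xi|^{-1/3}.\tag{19}$$

*Step 4: isolating the block.* Shift the cell indices so that the block is $-m<i\le m$. For a complex variable $z$, let $\psi_i(z)=\phi_i/\phi_0$, evaluated at $s=e^z-1$. In the block, $\psi_i(z)=(e^{-z})^i$.

Note that $1+\nu s=1-\nu+\nu e^z$. Its modulus is at least one if $\nu\ge1$ and $\operatorname{Re}z\ge0$. It is at most one if $\nu\le1$ and $\operatorname{Re}z\le0$. Hence $\psi_i$ is analytic and satisfies
$$|\psi_i(z)|\le e^{-m|\operatorname{Re}z|}\tag{20}$$
on $\operatorname{Re}z\ge0$ if $i>m$, and on $\operatorname{Re}z\le0$ if $i\le-m$. Likewise $|1/\phi_0|\le1$ for imaginary $z$.

Let $\sigma=m/\sqrt\ell$ and $|\xi_1|\le\xi_0/2$. By (16), $\sigma^2\xi_0^2=\delta m\ge8\ell$. Define
$$\Gamma(z)=\frac\sigma{\sqrt{2\pi}}e^{\sigma^2(z-\mathrm i\xi_1)^2/2},\qquad I_l=\int_{-\xi_0}^{\xi_0}\Gamma(\mathrm i\xi)\psi_l(\mathrm i\xi)\,d\xi.$$
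By (19), $|\sum_ld_lI_l|\lesssim e^{-\ell/14}$.

For $l$ in the block, the Gaussian integral and its tail bound give
$$I_l=e^{-l^2/(2\sigma^2)}e^{-\mathrm il\xi_1}+O(e^{-\ell}).$$
For $l$ outside the block, move the contour by $\ell/m$ into the half-plane where (20) holds. The function $\sigma^2x^2/2-mx$ is nonpositive on $[0,\ell/m]$ and equals $-\ell/2$ at the right endpoint. The shifted side thus contributes at most $e^{-\ell/2}$. Each connecting side contributes at most $\sqrt\ell\,e^{-\ell}$. Hence $|I_l|\le3e^{-\ell/2}$, and
$$\Big|\sum_{-m<l\le m}d_l\,e^{-l^2/(2\sigma^2)}e^{-\mathrm il\xi_1}\Big|\lesssim e^{-\ell/14}\qquad(|\xi_1|\le\xi_0/2).\tag{21}$$

*Step 5: counting.* Let $D=\lceil\sqrt\delta\,m\rceil\le m$. Suppose that the block has $k\le D\xi_0/(4\pi)$ sensors. By linear algebra there is a function
$$P(l)=\sum_{t=0}^ka_te^{2\pi\mathrm itl/D},\qquad\sum_t|a_t|^2=1,$$
that vanishes at all of them.

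The function $|P|^2$ has frequencies of magnitude at most $\xi_0/2$, and its coefficients have $\ell^1$ norm at most $k+1$. Also $c_l|P(l)|^2=0$ throughout the block. So (21) gives
$$\beta\theta\sum_{-m<l\le m}|P(l)|^2e^{-l^2/(2\sigma^2)}\lesssim e^{-\ell/14}.$$
Since $k<D$, we have $\sum_{l=0}^{D-1}|P(l)|^2=D$. The left side is therefore at least $e^{-\delta\ell/2}/(2\mathcal V)$. Thus $1\le e^{(C\delta-1/14)\ell}$ for an absolute constant $C$. Fixing $\delta$ small enough makes this false.

Each of the $\rho J$ blocks consequently has more than $D\xi_0/(4\pi)\ge\delta\sqrt{m\ell}/(4\pi)$ sensors. By (16), the total is at least
$$\delta^{3/2}\ell\sqrt{\rho n}/36.$$
If $\rho=\lfloor n/(32\ell^2)\rfloor$, then $\ell\sqrt{\rho n}\ge n/8$. Otherwise $\ell=\log\kappa$ and $\rho=r-1\ge r/2$. The theorem follows in both cases. ∎

### F. Proof of Theorem 6

We need two matrix estimates. They use singular value interlacing, Weyl's inequality and Horn's product inequality $\prod_{i\le k}\sigma_i(XY)\le\prod_{i\le k}\sigma_i(X)\sigma_i(Y)$; see [15, Ch. 3]. Put $S=(A+A^T)/2$.

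**Lemma 10.** If $Z\in\mathbb R^{n\times N}$ and $Z^TSZ\succ0$, then
$$\det(Z^TAZ)\le(6en/N)^N\det(Z^TSZ).$$

*Proof.* Let $M=S^{-1/2}AS^{-1/2}$, acting on $\mathbf 1^\perp$. The ratio of the two determinants is the determinant of an orthogonal compression of $M$. It is therefore at most $\prod_{k\le N}\sigma_k(M)$. Since $N!\ge(N/e)^N$, it suffices to prove $\sigma_k(M)\le6n/k$.

Remove a set $Y$ of $h$ cells, where $1\le h\le n/2$. Denote the remaining principal submatrices by $A_U$ and $S_U$, and put $G=S_U^{-1}$. Then $M_U=G^{1/2}A_UG^{1/2}$ is a compression of $M$ of codimension $h-1$, and
$$\|M_U\|_F^2=\sum_{i,j}(A_UG)_{ij}(A_U^TG)_{ji}.$$

Consider the random walk with conductances $|S_{il}|$, $i\ne l$. Starting at $l$, it reaches $i\notin Y$ before $Y$ with probability $\pi_{li}=G_{li}/G_{ii}$. Let $x$ be column $j$ of $G$, extended by zero on $Y$. The maximum principle gives $x_l\ge x_i\pi_{li}$. Hence
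$$\sum_{l\ne i}|S_{il}|(x_i-x_l)^+\le x_i\sum_{l\ne i}|S_{il}|(1-\pi_{li})=\frac{x_i}{G_{ii}}=\pi_{ji}.$$
The corresponding sum of negative parts is no larger, because $(Sx)_i\ge0$. Since $|A_{il}|,|A_{li}|\le2|S_{il}|$, both $|(A_UG)_{ij}|$ and $|(A_U^TG)_{ij}|$ are at most $2\pi_{ji}$. It follows that
$$\|M_U\|_F^2\le4\sum_{i,j\notin Y}\pi_{ji}.$$

For fixed $j$, the sum $\sum_i\pi_{ji}$ is the expected number of distinct cells visited before $Y$. Choose $Y$ uniformly at random, independently of the walk. Given the order of first visits, the mean of this number is $(n-h)/(h+1)\le n/h$. Some $Y$ therefore has $\|M_U\|_F^2\le4n^2/h$.

Interlacing now gives $\sigma_{3h-2}(M)\le\sigma_h(M_U)\le2n/h$. Take $h=\lceil k/3\rceil$. ∎

On $\mathcal H$, let $a$ be the least eigenvalue of $(L+L^T)/2$ and let $b=\|L\|$. Let $X$ solve $LX+XL^T=BB^T$ on $\mathcal H$, and denote its eigenvalues by $\xi_1\ge\xi_2\ge\cdots$. Put $\rho=r+1$.

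**Lemma 11.** For $1\le N\le n-1$,
$$\xi_N\le\xi_1\exp\left(1-\frac{N^2}{17\rho n\log(4b/a)}\right).$$

*Proof.* Assume $\xi_N>0$. Compress $L$, $X$ and $B$ to the span of the first $N$ eigenvectors of $X$, and mark the results with hats. Then $\hat L\hat X+\hat X\hat L^T=\hat B\hat B^T$. Put $\hat S=(\hat L+\hat L^T)/2$ and $P=(\hat L^T\hat L)^{1/2}$. The eigenvalues of $P$ lie in $[a,b]$.

For $p>0$, the matrix $U=(\hat L-pI)(\hat L+pI)^{-1}$ satisfies
$$
\begin{aligned}
I-U^TU&=4p(\hat L+pI)^{-T}\hat S(\hat L+pI)^{-1},\\
\hat X-U\hat XU^T&=2p(\hat L+pI)^{-1}\hat B\hat B^T(\hat L+pI)^{-T}.
\end{aligned}
$$
The second matrix has rank at most $\rho$. If $N>\rho$, the inequalities of Weyl and Horn give
$$\prod_{i\le N-\rho}\sigma_i(U)^2\ge\prod_{i\le N-\rho}\frac{\xi_{i+\rho}}{\xi_i}\ge\left(\frac{\xi_N}{\xi_1}\right)^\rho.$$
Using $1-x\le-\log x$, we obtain
$$\operatorname{tr}(I-U^TU)\le\rho\Delta,\qquad\Delta=1+\log(\xi_1/\xi_N).$$
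This bound is trivial if $N\le\rho$.

Since $(\hat L+pI)^T(\hat L+pI)\preceq2(P^2+p^2I)$, the first identity yields
$$2p\operatorname{tr}\big(\hat S(P^2+p^2I)^{-1}\big)\le\rho\Delta.$$
Integrate against $dp/p$ over $[a/2,2b]$. Because $\int_{x/2}^{2x}2(x^2+p^2)^{-1}dp\ge1/x$, this gives
$$\operatorname{tr}(\hat SP^{-1})\le\rho\Delta\log(4b/a).$$
On the other hand, the arithmetic–geometric mean inequality and Lemma 10 give
$$\operatorname{tr}(\hat SP^{-1})\ge N\left(\frac{\det\hat S}{\det\hat L}\right)^{1/N}\ge\frac{N^2}{6en}.$$
Since $6e<17$, the lemma follows. ∎

*Choice of the weights.* Let $N=\lceil33\sqrt{\rho n}\log(2n\kappa)\rceil$. If $N\ge n$, use $\bar T$. Otherwise let $W$ contain the first $N-1$ eigenvectors of $X$.

The rows of $V^{-1/2}W$ lie in $\mathbb R^{N-1}$, and their mean with weights $V_i/\mathcal V$ is zero. By Carathéodory's theorem, some nonnegative weight vector $c$ with at most $N$ sensors satisfies $c^TV^{-1/2}W=0$. Thus $W^T\zeta=0$.

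The impulse response $f(t)=\zeta^Te^{-tL}B$ then satisfies
$$\int_0^\infty\|f\|^2dt=\zeta^TX\zeta\le\xi_N\|\zeta\|^2,\qquad\|f(t)\|\le\|\zeta\|\|B\|e^{-at}.$$
Hölder's inequality and $\xi_1\le\|B\|^2/(2a)$ give
$$\|\varepsilon\|_\infty\le\Big(\int\|f\|^2\Big)^{1/4}\Big(\int\|f\|^{2/3}\Big)^{3/4}\le\frac{3^{3/4}\|\zeta\|\|B\|}{2a}\left(\frac{\xi_N}{\xi_1}\right)^{1/4}.\tag{22}$$

By Assumption 4, $\|\zeta\|\|B\|\le\kappa$ and $b\le2n\kappa^2$. To bound $a$, suppose that $\mathbf 1^TVT=0$, and let $d=\max_iT_i-\min_iT_i$. Then $T^TVT\le n\kappa d^2$. Applying (6) along a path between the two extreme cells gives $T^TAT\ge d^2/(2n\kappa)$. Hence $a\ge1/(2n^2\kappa^2)$ and $4b/a\le(2n\kappa)^4$.

Since $33^2>17\cdot64$, Lemma 11 gives $\xi_N/\xi_1\le e\,(2n\kappa)^{-16}$. Substituting in (22),
$$\|\varepsilon\|_\infty\le4n^2\kappa^3(2n\kappa)^{-4}<1/\kappa.$$
By (F2), $c$ is $\kappa$-stabilizing. ∎

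## References

[1] X. Qin and I. Lestas, "Frequency control and optimal power sharing in combined power and heating networks with heat pumps," arXiv:2509.24051, 2025.

[2] J. E. Machado, M. Cucuzzella and J. M. A. Scherpen, "Modeling and passivity properties of multi-producer district heating systems," *Automatica*, vol. 142, 2022.

[3] A. Krishna and J. Schiffer, "A port-Hamiltonian approach to modeling and control of an electro-thermal microgrid," *IFAC-PapersOnLine*, vol. 54, 2021.

[4] X. Yi and I. Lestas, "A mixed $\mathcal H_\infty$–passivity approach for leveraging heat-pump-connected district heating systems as frequency support in electric power systems," arXiv:2610.40955, 2026.

[5] M. J. Balas, "Feedback control of flexible systems," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[6] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, vol. 97, 2018.

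[7] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[8] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[9] A. Ishimaru, "Theory of unequally-spaced arrays," *IRE Trans. Antennas Propag.*, vol. 10, 1962.

[10] F. Dai, A. Prymak, V. N. Temlyakov and S. Tikhonov, "Integral norm discretization and related problems," arXiv:1807.01353, 2018.

[11] J. Baker, M. Embree and J. Sabino, "Fast singular value decay for Lyapunov solutions with nonnormal coefficients," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[12] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu, "Faster algorithms for computing the stationary distribution, simulating random walks, and more," in *Proc. FOCS*, 2016.

[13] J. D. Ullman and M. Yannakakis, "High-probability parallel transitive-closure algorithms," *SIAM J. Comput.*, vol. 20, 1991.

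[14] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press, 1986.

[15] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.
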